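# Reweighting Metropolis-Coupled Chains: The Worst-Case Price of Unknown Normalizing Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Someone who knows the normalizing constants of $m$ densities can sample their mixture with one simulated tempering chain and reweight the output. Someone who does not can run $m$ Metropolis-coupled chains, forget which chain produced which point, and reweight the pooled sample using reverse logistic regression. We ask how much larger the asymptotic variance has to be in the second case, for the same number of updates by the same reversible samplers. Densities are assumed positive, and the processes are stationary and run in continuous time.

Forgetting can cost an unbounded factor at any swap rate, even for a ratio of two of the normalizing constants. We give explicit weights that avoid this by using the simultaneous states of the other chains. If swaps are proposed at twice the rate of the tempering moves, these weights lose at most a factor $\prod_l\rho_l^{-2}$, where $\rho_l$ is the Hellinger affinity of neighboring densities. The factor does not depend on the samplers or on the quantity estimated, and root-$n$ estimates of the constants can be used in the weights with no first-order effect.

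For finite state spaces and sufficiently frequent swaps, we find exactly the smallest factor that a regular method based on time averages can guarantee. For an equally spaced one-parameter exponential family it lies between $\prod_l\rho_l^{-1}$ and $\prod_l\rho_l^{-2}$, and both bounds are asymptotically attained on the logarithmic scale.

## 1 INTRODUCTION

Markov chain Monte Carlo is often applied to several distributions at once. Let $h_1,\dots,h_m$, $m\ge2$, be positive integrable functions on a measure space $(S,\mu)$, with unknown integrals $c_j$, and let $f_j=h_j/c_j$. The quantities of interest, which we call *targets*, are ratios

$$\beta=\frac{\int G\,d\mu}{\int H\,d\mu},$$

where $G$ and $H$ are integrable, $H\ge0$, and the denominator is positive. Expectations and ratios of normalizing constants both have this form.

The Metropolis-coupled sampler of Geyer (1991), also called parallel tempering, produces a process $X=(X_1,\dots,X_m)$ with stationary density $P(x)=\prod_jf_j(x_j)$. Write $E_n$ for the average over a run of length $n$, and put

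$$h_{\rm mix}(x)=\sum_{k=1}^m h_k(x)e^{\eta_k},\qquad p_j(x,\eta)=\frac{h_j(x)e^{\eta_j}}{h_{\rm mix}(x)}.$$

The true value $\eta_0$ is the vector of the $-\log c_j$, centered to sum to zero. Reverse logistic regression (Geyer 1994) estimates it by solving $E_n\sum_jp_r(X_j,\hat\eta)=1$ for $r=1,\dots,m$. With $\hat\eta$ in $h_{\rm mix}$, the reweighted mixture estimate of $\beta$ is

$$\hat\beta_{\rm mix}=\frac{E_n\sum_jG(X_j)/h_{\rm mix}(X_j)}{E_n\sum_jH(X_j)/h_{\rm mix}(X_j)}.\tag{1}$$

It depends only on the pooled sample. In chemistry it is known as MBAR (Shirts and Chodera 2008).

Theorem 4 of Geyer (1994) asserts that estimating $\eta$ leaves the asymptotic variance of (1) unchanged. That is incorrect in general, and Li, Van Koten, Dinner and Thiede (2023) give the correct variance. The question behind the theorem remains: what does it cost not to know the constants? An oracle who knew them could sample the equally weighted mixture directly, by simulated tempering (Marinari and Parisi 1992; Geyer and Thompson 1995). We ask how close to the oracle's variance one can be sure of coming with coupled chains, knowing nothing about how the individual samplers mix, and whether (1) is the way to do it.

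Theorem 1 gives a modification of (1) that stays within an explicit factor of the oracle for all reversible samplers. For this modification the conclusion of Geyer's Theorem 4 is true whenever $\hat\eta$ is root-$n$ consistent. Theorem 2 shows that no such factor exists in general for (1) when $m\ge3$. Theorem 3 finds the best possible factor for regular methods on a finite state space with sufficiently frequent swaps, and Theorem 4 evaluates it for equally spaced exponential families.

For independent draws, (1) is efficient (Gill, Vardi and Wellner 1988; Kong, McCullagh, Meng, Nicolae and Tan 2003). Micaletto (2026) gives finite-sample and minimax bounds, with an extension to Markov chain draws for two distributions. Doss and Tan (2014) adjust the weights for independent chains that mix at different rates.

On the sampling side, Zheng (2003) bounds the spectral gap of simulated tempering below in terms of that of the coupled sampler, which is the opposite direction to the one needed here. Woodard, Schmidler and Huber (2009), Lee and Shen (2023) and Rudzis (2026) bound the gap of the coupled sampler, and Dupuis, Liu, Plattner and Doll (2012) study the limit of fast swapping. Closest to our question are Rosta and Hummer (2009, 2010), who found essentially the same efficiency for the two algorithms in a kinetic model with two metastable states and fast exchange. We know of no published comparison that is uniform over samplers and optimizes over estimators.

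## 2 REWEIGHTING WITHOUT FORGETTING

### 2.1 The Two Processes

A *sampler* for $f_j$ is a Markov kernel $K_j$ that is reversible with respect to $f_j$ and has no nonconstant invariant functions. Both processes below run in continuous time and start in their stationary distributions.

In the *coupled process*, each $X_j$ is updated by $K_j$ at rate one. For each $l<m$, a swap of $X_l$ and $X_{l+1}$ is proposed at rate $b>0$ and accepted by the Metropolis rule.

The *oracle process* is a pair $(Z,I)$ with stationary density $f_i(z)/m$. The point $Z$ is updated by $K_I$ at rate one. A move of $I$ to each neighboring index $j$ is proposed at rate $a>0$ and accepted with probability $\min\{1,f_j(Z)/f_I(Z)\}$. The oracle estimates $\beta$ by the ratio of the time averages of $G(Z)/h_{\rm mix}(Z)$ and $H(Z)/h_{\rm mix}(Z)$, using $\eta_0$.

We run the oracle for time $mn$, so that both processes apply each $K_j$ an expected $n$ times. Its asymptotic variance is written $v_{\rm or}/n$; formula (9) in the Appendix gives the precise definition. Swaps and index moves are not charged for.

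### 2.2 The Weights

Let $x_{-j}\in S^{m-1}$ be $x$ with its $j$th coordinate deleted and the others kept in order. The density of $X_{-j}$ is

$$P_{-j}(y)=\prod_{l<j}f_l(y_l)\prod_{l\ge j}f_{l+1}(y_l).$$

Choose a probability density $Q$ on $S^{m-1}$, which need only be known up to a constant. Define

$$\hat\beta_Q=\frac{E_n\sum_jR_j(X)\,G(X_j)/h_{\rm mix}(X_j)}{E_n\sum_jR_j(X)\,H(X_j)/h_{\rm mix}(X_j)},\qquad R_j(x)=\frac{e^{\hat\eta_j}\,Q(x_{-j})}{\prod_{l\ne j}h_l(x_l)}.\tag{2}$$

The factor $R_j$ reweights the $m-1$ companions of $X_j$ from $P_{-j}$ to $Q$, so that they have the same distribution for every $j$. The cost of this reweighting is

$$\kappa(Q)=\max_j\int\frac{Q^2}{P_{-j}}.$$

Unmarked integrals are with respect to $\mu$ or its powers.

The ingredients of (2) are familiar. Splitting an integral by a partition of unity, here the $p_j$, is the device of Veach and Guibas (1995). The density $Q$ is a bridge in the sense of Bennett (1976) and Meng and Wong (1996), placed among the $P_{-j}$ instead of the $f_j$.

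### 2.3 Asymptotic Normality

**Theorem 1** *Suppose that $\kappa(Q)$ and $v_{\rm or}$ are finite and that $\hat\eta-\eta_0=O_p(n^{-1/2})$. Then*

$$\sqrt n(\hat\beta_Q-\beta)\xrightarrow{\mathcal D}N(0,v_Q),$$

*where $v_Q$ is the same as when $\eta_0$ is used in place of $\hat\eta$, and*

$$v_Q\le\max(1,2a/b)\,\kappa(Q)\,v_{\rm or}.\tag{3}$$

All proofs are in the Appendix. The state space is arbitrary, and (3) involves no spectral gap. The condition on $\hat\eta$ holds for reverse logistic regression under the hypotheses of Theorem 2 of Geyer (1994), in particular when $S$ is finite.

### 2.4 Computation

A choice of $Q$ that needs no tuning is the product of geometric bridges

$$Q_0(y)=\prod_{l=1}^{m-1}\frac{\sqrt{f_l(y_l)f_{l+1}(y_l)}}{\rho_l},\qquad\rho_l=\int\sqrt{f_lf_{l+1}}.$$

For every $j$, the $l$th coordinate contributes a factor $\rho_l^{-2}$ to $\int Q_0^2/P_{-j}$. Hence

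$$\kappa_0:=\kappa(Q_0)=\prod_{l=1}^{m-1}\rho_l^{-2},$$

which is always finite. Up to a constant that cancels in (2),

$$R_j(x)=e^{\hat\eta_j}\prod_{l<j}\sqrt{\frac{h_{l+1}(x_l)}{h_l(x_l)}}\ \prod_{l>j}\sqrt{\frac{h_{l-1}(x_l)}{h_l(x_l)}}.\tag{4}$$

These products resemble annealed importance weights (Neal 2001). All $m$ of them can be formed in $O(m)$ operations per recorded state, from density values that (1) already requires.

## 3 THE PRICE OF UNKNOWN CONSTANTS

From here on $S$ is finite with at least two points, and $\mu$ gives every point positive mass. Put

$$s=\frac{G-\beta H}{\int H},\qquad\text{so that}\quad\int s=0.$$

### 3.1 Regular Methods

A lower bound must exclude computing $\beta$ by summation over $S$. Following Kong et al. (2003), we do this by requiring a method to remain valid when $\mu$ is changed.

A *regular method* is a function $T$ of the empirical distribution of $X$ on $S^m$ that is differentiable at $P$ and has the following property. If $\mu$ is replaced by $e^u\mu$ for any small function $u$, with $G$, $H$ and the $h_j$ fixed, then $T$ evaluated at the new stationary distribution equals the new $\beta$. We write $v_T/n$ for its asymptotic variance. Both (1) and (2) are regular, as are ordinary importance sampling and bridge sampling. Methods that use observed transitions, such as that of Mey, Wu and Noé (2014), are outside this class.

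When swaps are fast, Theorem 1 also compares (2) with every regular competitor.

**Corollary 1** *Fix the samplers, a target with $s\ne0$, and a regular method $T$. Then $\limsup_{b\to\infty}v_Q/v_T\le\kappa(Q)$.*

### 3.2 Forgetting

Call a regular method *forgetful* if it depends only on the pooled sample, that is, on the average of the $m$ marginal empirical distributions. With $G=h_r$ and $H=h_k$, the forgetful method (1) is the reverse logistic regression estimate of $c_r/c_k$.

To see what can go wrong, we split the distributions into two modes. Given $\alpha:S\to(0,1)$, let $S'=S\times\{0,1\}$ carry the masses $\alpha(x)\mu(x)$ at $(x,1)$ and $\{1-\alpha(x)\}\mu(x)$ at $(x,0)$, and set $h_j(x,i)=h_j(x)$. The constants $c_j$ and the distributions of $x$ are unchanged. Let $K_j$ be the Gibbs sampler that updates $x$ given $i$ with probability $1-\epsilon$, and $i$ given $x$ with probability $\epsilon$.

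**Theorem 2** *Let $m\ge3$ and $h_j(x)=e^{\theta_jt(x)}$, where $\theta_1<\dots<\theta_m$ and $t$ takes at least $3m$ values. Let $\beta=c_r/c_k$ with $r\ne k$, and fix $a>0$. There are a function $\alpha$ and positive constants $C_1$, $C_2$ such that on $S'$, for all $\epsilon\in(0,\frac12]$ and all swap rates $b$,*

$$v_{\rm or}\le C_1,\qquad v_T\ge C_2/\epsilon\quad\text{for every forgetful regular }T.$$

*In particular, for each fixed $b$ the ratio of the asymptotic variance of reverse logistic regression to that of $\hat\beta_{Q_0}$ tends to infinity as $\epsilon\to0$.*

In the example constructed, either mode alone gives the correct value of $c_r/c_k$. The oracle therefore has no need to move between modes, and by Theorem 1 neither does (2). A forgetful method has an error that depends on how many chains are in each mode, and swaps cannot change that number.

### 3.3 The Best Possible Factor

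Let $\bar P_{-j}$ be the average of $P_{-j}$ over all permutations of its $m-1$ arguments. Define

$$\kappa_*=\min_Q\max_j\int\frac{Q^2}{\bar P_{-j}}=\max_\lambda\left\{\int\Big(\sum_{j=1}^m\frac{\lambda_j}{\bar P_{-j}}\Big)^{-1}\right\}^{-1},\tag{5}$$

where $Q$ ranges over probability densities and $\lambda$ over probability vectors. The two expressions agree by the minimax theorem and the Cauchy-Schwarz inequality. Symmetrizing $Q$ and using the convexity of $(q,p)\mapsto q^2/p$ shows that $1\le\kappa_*\le\kappa(Q)$ for every $Q$.

**Theorem 3** *Let $S$ be finite.*

*(i) There is a target such that, for all $a,b>0$ and every regular method $T$,*

$$\sup_{K_1,\dots,K_m}\frac{v_T}{v_{\rm or}}\ge\kappa_*.$$

*(ii) There is a constant $C$, depending only on $f_1,\dots,f_m$, with the following property. For every target there is a regular method $T$, which uses neither the samplers nor the $c_j$, such that $v_T\le\kappa_*v_{\rm or}$ for all samplers whenever $b\ge Ca$.*

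Thus with sufficiently frequent swaps the worst-case price is exactly $\kappa_*$. It measures how well one can tell, from $m-1$ unlabeled simultaneous states, which chain has been left out.

## 4 EXAMPLE

Let $h_j(x)=e^{\theta_jt(x)}$, with $t$ nonconstant and $\theta_1<\dots<\theta_m$ equally spaced. Write $c(\theta)$ for the normalizing constant, $\tau(\theta)$ for the mean of $t$, and $\bar\theta_l$ for the midpoint of $[\theta_l,\theta_{l+1}]$. Put

$$\sigma^2=\frac{(\theta_m-\theta_1)\{\tau(\theta_m)-\tau(\theta_1)\}}{m-1}.$$

The numerator is the symmetrized Kullback-Leibler divergence between $f_1$ and $f_m$.

**Theorem 4** *For such a family on a finite state space,*

$$\sqrt{\kappa_0}\le\kappa_*\le\kappa_0=\prod_{l=1}^{m-1}\frac{c(\theta_l)c(\theta_{l+1})}{c(\bar\theta_l)^2}\le e^{\sigma^2/2}.\tag{6}$$

*Consider a sequence of such problems in which the ratio of the largest to the smallest value of $\operatorname{Var}_\theta t$ on $[\theta_l,\theta_{l+1}]$ tends to one, uniformly in $l$. Then $\log\kappa_0\sim\sigma^2/4$, and*

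$$\log\kappa_*\sim\begin{cases}\sigma^2/4&\text{if }\sigma\to0,\\ \sigma^2/8&\text{if }\sigma\to\infty.\end{cases}$$

So the guarantee for the simple weights (4) is never worse than the square of the best possible one. Along such sequences, its excess over one is optimal to first order as the price tends to one.

For a model made of $V$ independent copies of a fixed family, on a fixed parameter interval, the variance condition holds whenever $m\to\infty$, and $\sigma^2$ is proportional to $V/(m-1)$. The price then tends to one if and only if $m/V\to\infty$. The usual tuning by swap acceptance rates takes $m$ of order $\sqrt V$ (Atchadé, Roberts and Rosenthal 2011). At that spacing the worst-case price is exponential in $\sqrt V$.

Geyer (1994) uses the $32\times32$ Ising model with $\theta$ between $0.365$ and $0.485$. There $0\le\tau\le2048$, so $\sigma^2<246/(m-1)$. Even with this crude estimate, 180 chains give $\kappa_0<2$. With $b\ge2a$, the weights (4) then have at most twice the oracle's variance, for every target and all reversible samplers. The estimate gives nothing useful for the seven distributions in Geyer's experiment.

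## 5 DISCUSSION

Pooling loses nothing asymptotically for independent draws, but for coupled chains it can lose an unbounded factor. The weights (4) retain which points were present at the same time and in what order. With fast swaps they are never worse than reverse logistic regression by more than the factor $\kappa_0$, and they can be better by any factor.

These are worst-case results about asymptotic variance, and we report no simulations. Theorem 2 uses an exact balance between two modes, and the samplers in Theorem 3(i) are nearly frozen. For a particular target and particular samplers the loss may be well below $\kappa_*$. The comparison is most informative when the samplers are slow relative to the swaps, since otherwise the oracle's variance includes a substantial contribution from the motion of its index. Burn-in and the cost of computing weights have been ignored, and both matter when $m$ is large.

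For $2a\le b<Ca$ we know only that the price lies between $\kappa_*$ and $\min_Q\kappa(Q)$. Nonreversible samplers are not covered.

## APPENDIX: PROOFS

Let $\iota_j(x,y)\in S^m$ be the result of inserting the point $x$ into $y\in S^{m-1}$ at position $j$. For $x\in S^m$, let $x^l$ be $x$ with coordinates $l$ and $l+1$ exchanged. Write $p_j=p_j(\cdot,\eta_0)$, $\nu_l=\min(f_l,f_{l+1})$, and $\langle F,U\rangle=\int FUP$. The Dirichlet form of $K_j$ is

$$\mathcal E_j(u)=\tfrac12\iint\{u(x')-u(x)\}^2K_j(x,dx')f_j(x)\,d\mu(x).$$

The coupled process has Dirichlet form $D=\sum_jA_j+b\sum_lB_l$, where

$$A_j(U)=\int\mathcal E_j\{U(\iota_j(\cdot,y))\}P_{-j}(y),\qquad B_l(U)=\tfrac12\int\{U(x^l)-U(x)\}^2\min\{P(x),P(x^l)\}.$$

A function of the oracle's state is a vector $u=(u_1,\dots,u_m)$ of functions on $S$. The oracle's Dirichlet form is $D_{\rm or}/m$, where

$$D_{\rm or}(u)=\sum_j\mathcal E_j(u_j)+a\sum_l\int(u_{l+1}-u_l)^2\nu_l.\tag{7}$$

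Both forms are bounded on $L^2$ and vanish only on constants, so both processes are ergodic.

We use the theorem of Kipnis and Varadhan (1986). For a stationary, ergodic, reversible process with Dirichlet form $D$, and a function $F\in L^2$ with mean zero, $\sqrt nE_nF$ is asymptotically normal with mean zero and variance

$$v(F)=2\sup_U\frac{\langle F,U\rangle^2}{D(U)},\tag{8}$$

provided this is finite. Because our forms are bounded, the supremum may be taken over bounded $U$. For the same reason an integrable $F$ with $v(F)<\infty$ is in $L^2$, as one sees by taking $U$ to be truncations of $F$.

To first order, the oracle's error is the time average of $ms/\sum_jf_j$. Applying (8) to a run of length $mn$ gives

$$v_{\rm or}=2\sup_u\frac{\ell(u)^2}{D_{\rm or}(u)},\qquad\ell(u)=\sum_j\int p_j\,s\,u_j.\tag{9}$$

**Proof of Theorem 1.** Put

$$F_\eta(x)=\sum_jp_j(x_j,\eta)\,s(x_j)\frac{Q(x_{-j})}{P(x)},$$

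and let $F^\circ_\eta$ be the same with $H/\int H$ in place of $s$. Then $\hat\beta_Q-\beta=E_nF_{\hat\eta}/E_nF^\circ_{\hat\eta}$. Since the $p_j(\cdot,\eta)$ sum to one, $F_\eta$ has mean zero and $F_\eta^\circ$ has mean one *for every* $\eta$.

The first two derivatives of $p_j(x,\eta)$ in $\eta$ are uniformly bounded. Those of $F_\eta$ are therefore dominated by a multiple of the $P$-integrable function $\sum_j|s(x_j)|Q(x_{-j})/P(x)$, and $\nabla F_{\eta_0}$ has mean zero. Write $F=F_{\eta_0}$. By Taylor's theorem and the ergodic theorem,

$$E_nF_{\hat\eta}=E_nF+(E_n\nabla F_{\eta_0})'(\hat\eta-\eta_0)+O_p(n^{-1})=E_nF+o_p(n^{-1/2}).$$

Similarly $E_nF^\circ_{\hat\eta}\to1$ in probability. It remains to bound $v_Q=v(F)$, which we do by comparing Dirichlet forms, in the spirit of Diaconis and Saloff-Coste (1993).

For bounded $U$ on $S^m$, define

$$\bar U_j(x)=\int U(\iota_j(x,y))\,Q(y).$$

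By Fubini's theorem,

$$\langle F,U\rangle=\ell(\bar U).\tag{10}$$

The Cauchy-Schwarz inequality in $y$, applied to $\bar U_j(x')-\bar U_j(x)$, gives

$$\mathcal E_j(\bar U_j)\le A_j(U)\int\frac{Q^2}{P_{-j}}\le\kappa(Q)A_j(U).\tag{11}$$

Now fix $l$. Write $y=(w,z)$, where $z=y_l$ and $w$ consists of the other $m-2$ coordinates. Let $\Pi(w)$ be the product of the densities $f_k$, $k\ne l,l+1$, evaluated in order at the coordinates of $w$. The states $\iota_l(x,y)$ and $\iota_{l+1}(x,y)$ differ by an exchange of $x$ and $z$, so

$$\Delta_w(x,z)=U(\iota_{l+1}(x,y))-U(\iota_l(x,y))$$

is antisymmetric in $(x,z)$. Both states have density at least $\Pi(w)\nu_l(x)\nu_l(z)$. Taking norms in $L^2(\nu_l)$ or $L^2(\nu_l\otimes\nu_l)$, we obtain

$$B_l(U)\ge\tfrac12\int\|\Delta_w\|^2\,\Pi(w).$$

An antisymmetric kernel $\Delta$ has operator norm at most $\|\Delta\|/\sqrt2$. Indeed, its inner product with $d\otimes e$ is half its inner product with $d\otimes e-e\otimes d$, whose norm is at most $\sqrt2\|d\|\|e\|$. Apply this to $e_w=Q(w,\cdot)/\nu_l$, and then use the Minkowski and Cauchy-Schwarz inequalities in $w$:

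$$\|\bar U_{l+1}-\bar U_l\|^2\le\tfrac12\Big(\int\|\Delta_w\|\,\|e_w\|\Big)^2\le B_l(U)\iint\frac{Q(w,z)^2}{\Pi(w)\nu_l(z)}.$$

The last denominator equals $\min\{P_{-l}(y),P_{-(l+1)}(y)\}$, so the double integral is at most $2\kappa(Q)$. Together with (7) and (11), this gives

$$D_{\rm or}(\bar U)\le\max(1,2a/b)\,\kappa(Q)\,D(U).$$

Now (3) follows from (8), (9) and (10). $\square$

**Proof of Corollary 1.** Let $F$ be the gradient of a regular method $T$ at $P$, centered to have mean zero. The delta method gives $v_T=v(F)$. For a function $u$ on $S$, write $u^\oplus(x)=\sum_ju(x_j)$. Replacing $\mu$ by $e^{\epsilon u}\mu$ tilts the stationary distribution by $e^{\epsilon u^\oplus}$. Differentiating the defining property of $T$ at $\epsilon=0$ therefore gives

$$\langle F,u^\oplus\rangle=\int su\qquad\text{for all }u.\tag{12}$$

Since $B_l(u^\oplus)=0$, it follows from (8) that for every $b$

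$$v_T\ge v_\infty:=2\sup_u\frac{(\int su)^2}{\sum_j\mathcal E_j(u)}>0.$$

For a vector $u=(u_1,\dots,u_m)$, the differences $u_j-u_1$ are $O\{(D_{\rm or}(u)/a)^{1/2}\}$, because $S$ is finite. Comparing $u$ with $(u_1,\dots,u_1)$ shows that

$$|\ell(u)|\le\{(v_\infty/2)^{1/2}+O(a^{-1/2})\}\,D_{\rm or}(u)^{1/2}.$$

Thus $\limsup_{a\to\infty}v_{\rm or}\le v_\infty$. Apply (3) with $a=b/2$. $\square$

**Proof of Theorem 2.** Let $E_j$ denote expectation under $f_j$. The centered gradient of a forgetful method has the form $F(x)=\sum_j\{\varphi(x_j)-E_j\varphi\}$, and (12) becomes

$$\sum_lf_l\,(\varphi-E_l\varphi)=s=\beta(f_r-f_k).\tag{13}$$

The form $\sum_l\operatorname{Cov}_l$ is positive definite modulo constants, so (13) has a solution that is unique up to a constant. The solution on $S$ also solves the equation on $S'$. Hence, whatever $\alpha$ is, every forgetful regular method on $S'$ has this same $\varphi$, a function of $x$ alone.

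Fix $j\notin\{r,k\}$. We claim that none of the functions

$$f_j-f_l\quad(l\ne j),\qquad f_j\,(\varphi-E_j\varphi)\tag{14}$$

is a multiple of $s$. We use the fact that a nontrivial linear combination of $N$ distinct real exponentials has at most $N-1$ real zeros. It shows that $f_1,\dots,f_m$ are linearly independent, which settles the claim for $f_j-f_l$.

Suppose that $f_j(\varphi-E_j\varphi)=\omega s$. Then $\omega\ne0$, since a constant $\varphi$ cannot satisfy (13). Substitution in (13) shows that

$$\frac{f_r-f_k}{f_j}\sum_lf_l$$

is a linear combination of $f_1,\dots,f_m$. This relation involves at most $3m$ exponentials and holds at $3m$ or more values of $t$, so it holds for all real $t$. If $\max(r,k)>j$, the displayed function grows faster than every $f_l$ as $t\to\infty$. Otherwise $\min(r,k)<j$, and it dominates every $f_l$ as $t\to-\infty$. Either case is a contradiction, and the claim is proved.

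The hyperplane $\{\alpha:\int s\alpha=0\}$ contains the constant $\frac12$. By the claim, each function in (14) is orthogonal only to a proper subspace of it. So we can choose $\alpha$ in the hyperplane, with values in $(0,1)$, orthogonal to none of them. Put $\gamma_l=E_l\alpha$ and $d_l=\operatorname{Cov}_l(\varphi,\alpha)$. Then $d_j\ne0$, and $\gamma_l\ne\gamma_j$ for $l\ne j$.

Let $M$ be the number of chains in mode 1. By independence under $P$,

$$\langle F,z^M\rangle=(z-1)\sum_id_i\prod_{l\ne i}\{1+\gamma_l(z-1)\}.$$

At $z=1-1/\gamma_j$ all terms vanish except the one with $i=j$, which does not. The function $U=z^M$ is unchanged by swaps and by updates within a mode. Thus $D(U)$ is $\epsilon$ times a positive constant that does not depend on $b$, and (8) gives $v_T\ge C_2/\epsilon$.

Finally, let $D^0_{\rm or}$ be the form (7) at $\epsilon=0$. It vanishes only on functions of the mode alone, and $\ell$ vanishes on these because $\int s\alpha=\int s=0$. In finite dimensions this implies $\ell^2\le C'D^0_{\rm or}$ for some $C'$. Since $D_{\rm or}\ge D^0_{\rm or}/2$ for $\epsilon\le\frac12$, we have $v_{\rm or}\le4C'$. The last assertion follows from Theorem 1, because $\kappa_0$ does not depend on $\epsilon$. $\square$

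**Proof of Theorem 3.** By absorbing $\mu$ into $G$, $H$ and the $h_j$, we may take it to be counting measure.

(i) Choose distinct points $\xi,\zeta\in S$ and the target with $G=1_\xi-1_\zeta$ and $H=f_1$, so that $s=1_\xi-1_\zeta$. Let $F$ be the centered gradient of $T$, and suppose that $v_T\le\kappa v_{\rm or}$ for all samplers. We must show that $\kappa\ge\kappa_*$.

Fix $k$ and a small $\epsilon>0$. Let each $K_j$ draw afresh from $f_j$ with probability $\epsilon^2$. In addition, let $K_k$ move from $\xi$ to $\zeta$ with probability $\epsilon/f_k(\xi)$, and from $\zeta$ to $\xi$ with probability $\epsilon/f_k(\zeta)$. Otherwise the samplers stay put. Then

$$\mathcal E_j(u)=\epsilon^2\operatorname{Var}_ju+\epsilon\,1_{\{j=k\}}\{u(\xi)-u(\zeta)\}^2.$$

The difference between $\ell(u)$ and $u_k(\xi)-u_k(\zeta)$ is a fixed linear function of the $u_{l+1}-u_l$. By (7) and the Cauchy-Schwarz inequality, $\ell(u)^2\le\{\epsilon^{-1}+O(1)\}D_{\rm or}(u)$. Hence $v_{\rm or}\le2/\epsilon+O(1)$.

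For symmetric $U$ on $S^m$, put $\partial U(y)=U(\xi,y)-U(\zeta,y)$. Swaps leave $U$ unchanged and $\partial U$ is symmetric, so

$$D(U)=\epsilon\int(\partial U)^2\bar P_{-k}+O(\epsilon^2).$$

By (8), $2\langle F,U\rangle^2\le\kappa v_{\rm or}D(U)$. Letting $\epsilon\to0$ gives

$$\langle F,U\rangle^2\le\kappa\int(\partial U)^2\bar P_{-k}\qquad\text{for all symmetric }U\text{ and all }k.\tag{15}$$

Every symmetric function $W$ on $S^{m-1}$ equals $\partial U$ for some symmetric $U$. To construct $U$, set it to zero on multisets that do not contain $\xi$, and define $U(\xi,y)=U(\zeta,y)+W(y)$ by induction on the multiplicity of $\xi$.

By (15), $\langle F,U\rangle$ depends on the symmetric function $U$ only through $\partial U$. So there is a unique symmetric function $Q$ on $S^{m-1}$, possibly signed, with $\langle F,U\rangle=\int Q\,\partial U$. It does not depend on $k$. Taking $U=1_\xi^\oplus$, for which $\partial U=1$, and using (12) gives $\int Q=1$. Taking $\partial U=Q/\bar P_{-k}$ in (15) gives $\int Q^2/\bar P_{-k}\le\kappa$ for every $k$. The probability density $|Q|/\int|Q|$ satisfies the same inequalities, so $\kappa\ge\kappa_*$.

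(ii) The objective in the first expression in (5) is strictly convex and invariant under permutations. Its minimizer $Q$ is therefore unique, symmetric, and continuous as a function of $f_1,\dots,f_m$. Put $Q_j=QP_{-j}/\bar P_{-j}$. Each $Q_j$ has symmetrization $Q$, and

$$\int\frac{Q_j^2}{P_{-j}}=\int\frac{Q^2}{\bar P_{-j}}\le\kappa_*.$$

Consider the ratio $E_nN_G/E_nN_H$, where

$$N_G(x)=\sum_jp_j(x_j)G(x_j)\frac{Q_j(x_{-j})}{\prod_lh_l(x_l)}$$

and $N_H$ is defined likewise. When $\mu$ is replaced by $e^u\mu$, the integral of $Q_j(y)\exp\sum_lu(y_l)$ is the same for all $j$. So the ratio of the stationary means of $N_G$ and $N_H$ is the new $\beta$. This uses only that the $p_j$ sum to one and that the $Q_j$ have a common symmetrization.

Define $T$ to be this ratio, with $p_j=f_j/\sum_lf_l$ and $Q_j$ computed from the marginal empirical distributions in place of the $f_j$. The two properties just used are preserved. At an empirical distribution $\pi$ near $P$ we thus have

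$$T(\pi)-\beta=\frac{\int(N_G-\beta N_H)(\pi-P)}{\int N_H\,\pi},$$

where $N_G$ and $N_H$ depend continuously on $\pi$. Hence $T$ is regular, with gradient

$$F(x)=\sum_jp_j(x_j)s(x_j)\frac{Q_j(x_{-j})}{P(x)}.$$

Define $\bar U_j$ as in the proof of Theorem 1, with $Q_j$ in place of $Q$. Then (10) holds, and (11) holds with the constant $\kappa_*$. The form $\sum_lB_l$ vanishes only on symmetric $U$, and for these all the $\bar U_j$ coincide. In finite dimensions it follows that

$$\sum_l\int(\bar U_{l+1}-\bar U_l)^2\nu_l\le C\sum_lB_l(U)$$

for a constant $C$ depending only on the $f_j$. If $b\ge Ca$, then $D_{\rm or}(\bar U)\le\kappa_*D(U)$, and $v_T\le\kappa_*v_{\rm or}$ follows as before. $\square$

**Proof of Theorem 4.** Let $\delta$ be the spacing, $\psi=\log c$, and $\rho=\prod_l\rho_l=\kappa_0^{-1/2}$. The formula for $\kappa_0$ follows from $\sqrt{h_lh_{l+1}}=e^{\bar\theta_lt}$. By convexity,

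$$\psi(\theta_l)+\psi(\theta_{l+1})-2\psi(\bar\theta_l)\le\tfrac\delta2\{\tau(\theta_{l+1})-\tau(\theta_l)\}.$$

Summing over $l$ gives $\log\kappa_0\le\sigma^2/2$. We already know that $\kappa_*\le\kappa_0$.

Put $L_l=\log\{f_{l+1}(y_l)/f_l(y_l)\}$ and $L=\sum_lL_l=\log(P_{-1}/P_{-m})$. Because the spacing is equal,

$$L=\delta\sum_lt(y_l)-\log(c_m/c_1)$$

is symmetric in $y$. Hence $\bar P_{-1}/\bar P_{-m}=e^L$ too. Let $E_0$ denote expectation under $Q_0=\sqrt{P_{-1}P_{-m}}/\rho$. Taking $\lambda_1=\lambda_m=\frac12$ in (5) gives

$$\frac1{\kappa_*}\le\int\frac{2e^L}{1+e^L}\bar P_{-m}=\int\frac{2e^L}{1+e^L}P_{-m}=\rho\,E_0\operatorname{sech}(L/2)\le\rho.\tag{16}$$

This completes the proof of (6).

Under $Q_0$ the $y_l$ are independent with parameters $\bar\theta_l$, and $L_l$ has variance $\sigma_l^2=\delta^2\psi''(\bar\theta_l)$. The hypothesis on the variances gives $\sum_l\sigma_l^2\sim\sigma^2$. By Taylor's theorem it also gives $E_0L_l=o(\sigma_l^2)$ and, for $|u|\le\frac12$,

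$$\log E_0e^{uL_l}=\psi(\bar\theta_l+u\delta)-\psi(\bar\theta_l)-u\{\psi(\theta_{l+1})-\psi(\theta_l)\}=\tfrac12u^2\sigma_l^2+o(\sigma_l^2),$$

uniformly in $l$. Therefore

$$\log E_0e^{uL}=\tfrac12u^2\sigma^2+o(\sigma^2).\tag{17}$$

Since $E_0e^{L/2}=1/\rho$, we have $-\log\rho\sim\sigma^2/8$ and $\log\kappa_0\sim\sigma^2/4$.

Suppose that $\sigma\to0$. Let $Y=\cosh(L/4)-1\ge0$, so that $\cosh(L/2)=1+4Y+2Y^2$. By (17), $E_0Y=\sigma^2/32+o(\sigma^2)$ and $E_0\cosh(L/2)=1+\sigma^2/8+o(\sigma^2)$. Hence $E_0Y^2=o(\sigma^2)$. Now

$$\operatorname{sech}(L/2)\le\frac1{1+4Y}\le1-4Y+16Y^2,$$

so $E_0\operatorname{sech}(L/2)\le1-\sigma^2/8+o(\sigma^2)$. Then (16) gives $\log\kappa_*\ge\sigma^2/4+o(\sigma^2)$, which matches the upper bound in (6).

Suppose that $\sigma\to\infty$. Let $\Omega=\int\min_jP_{-j}$ and $Q=\min_jP_{-j}/\Omega$. Then $\kappa_*\le\kappa(Q)\le1/\Omega$. Since

$$\log\frac{P_{-j}}{\rho Q_0}=\frac L2-\sum_{l<j}L_l,$$

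Jensen's inequality gives

$$\log\Omega\ge\log\rho+\tfrac12E_0L-E_0\max_j\sum_{l<j}L_l.$$

The means of the $L_l$ contribute $o(\sigma^2)$ to the last two terms. By Doob's inequality, the expected maximum of the centered partial sums is at most $2(\sum_l\sigma_l^2)^{1/2}$, which is also $o(\sigma^2)$. Thus $\log\kappa_*\le\sigma^2/8+o(\sigma^2)$, which matches the lower bound in (6). $\square$
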